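# Graphon based Correlation Detection in Unlabelled Networks: A Linear-Time Test at the Statistical Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Two networks are observed on the same $n$ individuals, but the correspondence between their vertices is hidden. How weak a correlation $\rho$ between their edges can be detected, and at what computational cost? For dense Erdős–Rényi graphs, the published polynomial-time tests require constant $\rho$, although exhaustive search tolerates polynomially small $\rho$. For inhomogeneous graphons, even the statistical threshold has been unknown. We settle both questions for smooth graphons with values in $(0,1)$ and a monotone, non-constant degree function. A consistent test exists if and only if $n\rho^2\to\infty$, and in that case one runs in time $\mathcal O(n^2)$, which is linear in the input size. The test compares the finest-scale details of two degree-sorted histograms and does not need to know the graphons. The lower bound holds for every Lipschitz graphon bounded away from $0$ and $1$. When the degree function increases at a linear rate everywhere, the same construction recovers the entire correspondence in polynomial time at correlation of order $n^{-1/4}\sqrt{\log n}$.

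## 1 Introduction

A population is often observed through more than one network. The same people use several social platforms, and the same neurons form both chemical and electrical connections. Such networks resemble each other simply because they share their vertices: a sociable person has many links on every platform. The statistical question is whether the edges are correlated beyond what the shared vertices explain. For anonymised data, this question must be answered without vertex correspondence.

Correlation detection without correspondence was formulated by Barak et al. (2019) for Erdős–Rényi graphs. Its statistical limits in that model were found by Wu et al. (2023) and Ding & Du (2023), whose optimal tests search over all permutations. In the version with Gaussian weights, the threshold is $\rho^2\sim 4\log n/n$. Efficient tests need much stronger correlation. Counting trees succeeds when $\rho^2$ exceeds Otter's constant (Mao et al., 2024). For graphs of polynomial average degree, any fixed $\rho>0$ can be handled in polynomial time, with an exponent that depends on $\rho$ (Ding & Li, 2026; Huang & Yang, 2025). Low-degree lower bounds suggest that polynomially small $\rho$ is out of reach (Ding, Du & Li, 2025). Efficient guarantees for detection in block models (Chen et al., 2024) and for matching high-dimensional geometric graphs (Huang et al., 2026) also concern constant correlation.

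Much less is known for graphons, the standard nonparametric model of inhomogeneous networks. Song et al. (2023) test for edge correlation in this model when the correspondence is *known*. Their test allows general correlation patterns, and is consistent for $\rho\ge n^{-1/2+\epsilon}$ on dense, infinitely differentiable graphons. Without correspondence, we are aware of neither a statistical threshold nor an efficient test for weak correlation. For the related matching problem, Rácz & Sridhar (2023) ask for efficient algorithms on inhomogeneous graphs. Ding, Fei & Wang (2023) give one for correlation $1-\mathcal O(\log^{-2}n)$ and suggest that inhomogeneity might itself be exploited.

Our starting point is the idea of Sabanayagam et al. (2022), who build on the estimator of Chan & Airoldi (2014). Sorting each graph by degree and averaging over blocks puts unlabelled graphs in a common coordinate system. They use these coordinates to compare the underlying graphons, and treat the sampling noise as an error. We observe that the coordinates also align the *noise*. A histogram with about $\sqrt n$ bins per side has about $n$ cells, and the noise in corresponding cells of the two graphs has correlation of order $\rho$. If the graphon can be cancelled from the histogram, these cells should reveal any $\rho\gg n^{-1/2}$.

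**Contribution and organisation.** We prove this prediction and show that it cannot be improved.

**1)** In Section 2, we define a covariance between two unlabelled graphs. We show that, up to a factor of constant order, it measures $\rho$ with error $\mathcal O(n^{-1/2})$.

**2)** In Section 3.1, we obtain a linear-time test that is consistent whenever $n\rho^2\to\infty$. The two graphs may come from different unknown graphons.

**3)** In Section 3.2, we prove that no test is consistent when $n\rho^2=\mathcal O(1)$, even if the graphons are known. The two bounds match with no logarithmic loss, so the problem has no gap between its statistical and computational thresholds.

**4)** In Section 4, we use the same bins to recover the hidden correspondence exactly, without seeds, when $\rho\ge Cn^{-1/4}\sqrt{\log n}$.

Section 5 discusses what remains open, and the Appendix contains complete proofs.

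## 2 Graph Covariance based on Sorted Histograms

A graphon is a symmetric function $w:[0,1]^2\to[0,1]$, and its degree function is $g(u)=\int_0^1w(u,v)\,\mathrm dv$. Fix graphons $w_1,w_2$ and a number $\rho\ge0$, which may depend on $n$. Draw latent positions $U_1,\dots,U_n$ independently and uniformly from $[0,1]$. For each pair $e=\{i,j\}$, put $p_e=w_1(U_i,U_j)$ and $q_e=w_2(U_i,U_j)$. Given $U$, draw the pairs $(A_e,B_e)$ independently, with

$$A_e\sim \mathit{Bernoulli}(p_e),\qquad B_e\sim \mathit{Bernoulli}(q_e),\qquad \mathrm{Cov}(A_e,B_e\mid U)=\rho v_e,$$

where $v_e=\sqrt{p_e(1-p_e)q_e(1-q_e)}$. We observe $G_1=A$ and the graph $G_2$ obtained by relabelling $B$ with an independent uniform permutation $\pi$. This is a correlated latent position model as in Song et al. (2023), with the correspondence hidden. Both graphons satisfy the following assumptions, with the same constants.

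**Assumption 1 (Lipschitz and non-degenerate).** *There are $\kappa,L>0$ such that $\kappa\le w\le1-\kappa$ and $|w(u,v)-w(u',v)|\le L|u-u'|$ for all $u,u',v$.*

**Assumption 2 (Locally increasing degree).** *The function $g$ is non-decreasing. There are $\lambda,\gamma>0$ and an interval $J=[u_0-5\gamma,u_0+5\gamma]\subset[0,1]$ such that*
$$g(u')-g(u)\ge\lambda(u'-u)\qquad\text{for all }u\le u'\text{ in }J.$$
*Shrinking $J$ if necessary, we take $\gamma\le\lambda/(40L)$.*

**Assumption 3 (Small mixed differences).** *For all $u,u',v,v'$,*
$$|w(u,v)-w(u',v)-w(u,v')+w(u',v')|\le L\,(|u-u'|+|v-v'|)^{3/2}.$$

**Remark on Assumptions 1–3.** Assumption 1 gives $\kappa/2\le v_e\le1/4$. The model then exists for every $\rho\le\kappa$, and for every $\rho\le1$ if $w_1=w_2$. A non-decreasing degree function is the canonical form of Bickel & Chen (2009). Assumption 2 is a local version of the degree condition of Chan & Airoldi (2014) and Sabanayagam et al. (2022), and it is what excludes Erdős–Rényi graphs. Assumption 3 holds for some $L$ whenever $w$ has a $\frac12$-Hölder gradient. It keeps fine structure in the graphons from imitating correlated noise.

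**Graph transformation.** Let $H$ be a large constant, fixed in Lemma 2, and set
$$h=\lceil H\sqrt n\rceil,\qquad K=\lfloor\gamma n/(2h)\rfloor,\qquad m=2hK,\qquad t_0=\lfloor u_0n\rfloor .$$
Define the window $\mathcal W=\{t\in[n]:|t-u_0n|\le4\gamma n\}$. We process each graph $G$ separately, breaking ties by vertex label.

1. Sort the vertices by increasing degree. Let $R$ be the set of vertices whose rank lies in $\mathcal W$.
2. Sort $R$ again, by increasing number of neighbours *outside* $R$. Write the result as $(\sigma(t))_{t\in\mathcal W}$.
3. Form the bins $I_s=\{\sigma(t):t_0+(s-1)h<t\le t_0+sh\}$ for $s=1,\dots,2K$. With $\varphi_k=\mathbf 1_{I_{2k-1}}-\mathbf 1_{I_{2k}}$, compute
$$X_{kl}(G)=\varphi_k^\top G\,\varphi_l,\qquad 1\le k<l\le K. \tag{1}$$

Each $X_{kl}$ is an alternating sum of four adjacent histogram cells. Differencing is a classical way to remove a smooth signal and retain the noise (Rice, 1984). The purpose of the second sort is to keep the bins from depending on the edges that they count.

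**Proposed graph covariance.** We define
$$T(G_1,G_2)=\frac1{n^2}\sum_{k<l}X_{kl}(G_1)\,X_{kl}(G_2). \tag{2}$$
Computing $T$ takes $\mathcal O(n^2)$ operations. It uses the constants in the assumptions, but no other information about the graphons.

**Proposition 1 (Graph covariance measures correlation).** *Under Assumptions 1–3, there is a random variable $\theta\in[c,1]$ such that, uniformly in $x>0$,*
$$\mathbb P\left(|T(G_1,G_2)-\rho\theta|\ge\frac{x}{\sqrt n}\right)\le\frac C{x^2}+o(1).$$

*Proof sketch.* Appendix A.1 shows that the bins of both graphs are determined by edges that neither histogram counts. Given those edges, $T$ is a bilinear form in independent pairs. The sorting error is of order $n^{-1/2}$ in a third-moment sense. Hence most binned vertices fall in the same bin in both graphs, and Assumption 3 bounds the contribution of the graphons by $\mathcal O(n^{-1/2})$. $\square$

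**Notation.** The positive constants $c,C$, and those hidden in $\mathcal O(\cdot)$, depend only on $\kappa,L,\lambda,\gamma$ unless stated otherwise, and may change between lines. We take $n$ sufficiently large throughout. An event holds w.h.p. if its probability is $1-o(1)$, uniformly in $\rho$ and in the graphons.

## 3 Correlation Detection

We test $H_0:\rho=0$ against $H_a:\rho=\rho_n$. The latent positions are shared under both hypotheses, so the graphs are dependent even under $H_0$, and a test must tell this dependence apart from edge correlation. We call a test consistent if its Type-I and Type-II errors both tend to zero.

### 3.1 A Linear-Time Test

For $\xi>0$, consider the test that rejects $H_0$ when
$$T(G_1,G_2)\ge\xi/\sqrt n. \tag{3}$$

**Theorem 1 (Consistency of the test).** *Under Assumptions 1–3, the Type-I error of (3) is at most $C/\xi^2+o(1)$. If $\rho_n\ge C\xi/\sqrt n$, the same bound holds for its Type-II error. In particular, if $n\rho_n^2\to\infty$, the test with $\xi=(n\rho_n^2)^{1/4}$ is consistent.*

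*Proof.* Apply Proposition 1 with $x=\xi$. Under $H_0$ we have $\rho\theta=0$. Under $H_a$ we have $\rho\theta\ge2\xi/\sqrt n$ as soon as $\rho_n\ge2\xi/(c\sqrt n)$. $\square$

### 3.2 A Matching Lower Bound

**Theorem 2 (Impossibility of detection).** *Let $w_1,w_2$ satisfy Assumption 1. For every $D>0$ there is a constant $C_D$, depending only on $D,\kappa,L$, with the following property. If $n\rho_n^2\le D$, then the sum of the Type-I and Type-II errors of any test is at least*
$$\max\left\{1-\sqrt{C_D\,n\rho_n^2},\ \ \tfrac12e^{-C_Dn\rho_n^2}\right\}-o(1).$$
*The test may depend on $w_1,w_2,\rho_n$ and may have unbounded running time.*

*Proof sketch.* The second moment method of Wu et al. (2023) starts from a product measure under the null, whereas our null is a mixture over shared latent positions. In Appendix A.2, we instead reveal the latent position of every vertex in *one* of the graphs. This makes the graphs conditionally independent under $H_0$, so the Kullback–Leibler divergence becomes a mutual information. A vertex of the other graph can still be confused with about $\sqrt n$ vertices of similar position, and hence a pair with about $n$ pairs. A swapping argument shows that each pair contributes $\mathcal O(\rho^2/n)$ to the information. $\square$

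Theorem 2 applies to each individual pair of graphons, not only to a least favourable pair. Together, the theorems give the exact order of the threshold.

**Corollary 1.** *Let $w_1=w_2=w$ be twice continuously differentiable on $[0,1]^2$, with values in $(0,1)$. Suppose that its degree function is non-decreasing and not constant. Then a consistent test exists if and only if $n\rho_n^2\to\infty$, and in that case one runs in time $\mathcal O(n^2)$. If $n\rho_n^2\to0$, no test is asymptotically better than random guessing.*

Indeed, $g'$ is continuous and positive somewhere, so Assumptions 1–3 hold. If $n\rho_n^2\not\to\infty$, we apply Theorem 2 along a subsequence.

For comparison, in the homogeneous Gaussian model even exhaustive search needs $n\rho^2$ of order $\log n$. Here a linear-time test needs only $n\rho^2\to\infty$.

## 4 Graph Matching

The bins also give a signature to individual vertices. Signatures built from adjacency to degree-sorted vertices go back to Babai et al. (1980). Degree profiles and degree-based partitions were used for strongly correlated graphs by Ding et al. (2021), Mao et al. (2021) and Ding, Fei & Wang (2023). In our setting the bins agree because of the graphons, however small $\rho$ is, and the signatures have order $\sqrt n$ coordinates.

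In each graph, call the vertices $\sigma(t)$ with $t_0+m<t\le t_0+2m$ *probes*. The signature of a probe $i$ of $G$ is the vector $((G\varphi_k)_i)_{k\le K}$. The algorithm has two stages, the second of which is the usual count of common seeds (Korula & Lattanzi, 2014).

1. Declare a probe of $G_1$ and a probe of $G_2$ to be a *seed* if the inner product of their signatures exceeds $C_1n^{3/4}\sqrt{\log n}$.
2. For each vertex $i$ of $G_1$, consider the vertices $i'$ of $G_2$ whose degree rank is within $\sqrt n\log n$ of the degree rank of $i$. Match $i$ to the candidate that maximises the number of seeds $(j,j')$ with $(G_1)_{ij}=(G_2)_{i'j'}=1$.

**Theorem 3 (Exact recovery).** *Let Assumptions 1 and 2 hold, with the lower bound on the slope of $g$ valid on all of $[0,1]$. There are constants $C_1,C_2$ such that, if $\rho\ge C_2n^{-1/4}\sqrt{\log n}$, then w.h.p. the algorithm returns $\pi$ within $\mathcal O(n^{5/2}\log n)$ operations.*

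*Proof sketch.* Appendix A.3 shows that the inner product is of order $\rho n$ for a true pair and $\mathcal O(n^{3/4}\sqrt{\log n})$ for a false pair. The first stage therefore produces order $n$ seeds, all correct, and these identify every vertex. $\square$

## 5 Conclusion

Degree-sorted histograms align the noise of two unlabelled graphs well enough to detect correlation at the statistical threshold. Under Assumptions 1–3, that threshold is $\rho\asymp n^{-1/2}$ and is reached in linear time. The computational barrier conjectured for Erdős–Rényi graphs is thus absent from this class of models, which contains arbitrarily small fixed perturbations of a constant graphon.

We have not determined the optimal error when $n\rho^2$ tends to a positive constant, and we do not claim that the exponent $1/4$ in Theorem 3 is optimal. Sparse graphs and graphons with constant degree function remain open, as does the question whether Theorem 1 needs Assumption 3. Our results are asymptotic, and we have not evaluated the algorithms empirically.

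## References

- L. Babai, P. Erdős and S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.
- B. Barak, C.-N. Chou, Z. Lei, T. Schramm and Y. Sheng. (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. *NeurIPS*, 2019.
- P. Bickel and A. Chen. A nonparametric view of network models and Newman–Girvan and other modularities. *PNAS*, 2009.
- S. Chan and E. Airoldi. A consistent histogram estimator for exchangeable graph models. *ICML*, 2014.
- G. Chen, J. Ding, S. Gong and Z. Li. A computational transition for detecting correlated stochastic block models by low-degree polynomials. arXiv:2409.00966, 2024.
- J. Ding and H. Du. Detection threshold for correlated Erdős–Rényi graphs via densest subgraph. *IEEE Trans. Inf. Theory*, 2023.
- J. Ding, H. Du and Z. Li. Low-degree hardness of detection for correlated Erdős–Rényi graphs. *Ann. Statist.*, 2025.
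- J. Ding, Y. Fei and Y. Wang. Efficiently matching random inhomogeneous graphs via degree profiles. arXiv:2310.10441, 2023.
- J. Ding and Z. Li. A polynomial-time iterative algorithm for random graph matching with nonvanishing correlation. *Math. Oper. Res.*, 2026.
- J. Ding, Z. Ma, Y. Wu and J. Xu. Efficient random graph matching via degree profiles. *Probab. Theory Relat. Fields*, 2021.
- D. Huang, A. Jiao, S. Li and Z. Li. Graph matching in random geometric graphs I: Efficient algorithms. arXiv:2610.16675, 2026.
- D. Huang and P. Yang. Testing correlation in graphs by counting bounded degree motifs. arXiv:2510.25289, 2025.
- N. Korula and S. Lattanzi. An efficient reconciliation algorithm for social networks. *Proc. VLDB Endow.*, 2014.
- C. Mao, M. Rudelson and K. Tikhomirov. Random graph matching with improved noise robustness. *COLT*, 2021.
- C. Mao, Y. Wu, J. Xu and S. H. Yu. Testing network correlation efficiently via counting trees. *Ann. Statist.*, 2024.
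- M. Rácz and A. Sridhar. Matching correlated inhomogeneous random graphs using the $k$-core estimator. arXiv:2302.05407, 2023.
- J. Rice. Bandwidth choice for nonparametric regression. *Ann. Statist.*, 1984.
- M. Sabanayagam, L. C. Vankadara and D. Ghoshdastidar. Graphon based clustering and testing of networks: Algorithms and theory. *ICLR*, 2022.
- Y. Song, C. E. Priebe and M. Tang. Independence testing for inhomogeneous random graphs. arXiv:2304.09132, 2023.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wu, J. Xu and S. H. Yu. Testing correlation of unlabeled random graphs. *Ann. Appl. Probab.*, 2023.

## Appendix A: Proofs of Theoretical Results

Let $\varepsilon_n=\sqrt{\log n/n}$. Write $U_{(1)}<\dots<U_{(n)}$ for the sorted latent positions, which are almost surely distinct. The vertex at position $U_{(t)}$ has *latent rank* $t$.

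Call $U$ *regular* if $\max_t|U_{(t)}-t/n|\le\varepsilon_n$ and every subinterval of $[0,1]$ of length $\ell\ge n^{-1/2}$ contains between $n\ell/2$ and $2n\ell$ of the $U_i$. This holds w.h.p., by the Dvoretzky–Kiefer–Wolfowitz inequality and a Chernoff bound for each of $\lceil10\sqrt n\rceil$ equal cells of $[0,1]$.

Besides Hoeffding's inequality, we use two standard facts (Vershynin, 2018, Corollary 4.4.8 and Theorem 6.2.1). First, a symmetric $n\times n$ matrix whose upper triangular entries are independent, centred and in $[-1,1]$ has operator norm $\mathcal O(\sqrt n)$ w.h.p. Second, let $a$ have independent centred entries in $[-1,1]$, and let $M$ be a fixed matrix. The Hanson–Wright inequality gives, with probability $1-\mathcal O(n^{-4})$,
$$|a^\top Ma-\mathbb E\,a^\top Ma|\le C\big(\|M\|_F\sqrt{\log n}+\|M\|_{op}\log n\big). \tag{4}$$

### A.1 Proposition 1

We name each vertex of $G_2$ by its preimage under $\pi$. Then $G_2$ is $B$, and $\pi$ matters only for breaking ties. Define
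$$\Lambda=\{i:|U_i-u_0|\le3\gamma\},\qquad\mathcal T=\{t_0+1,\dots,t_0+2m\}\subset\mathcal W .$$
Let $\mathcal F$ be the $\sigma$-field generated by $U$, $\pi$ and all $(A_e,B_e)$ with $e\not\subset\Lambda$. Given $\mathcal F$, the pairs $(A_e,B_e)$ with $e\subset\Lambda$ are independent and have the same law as given $U$.

The proof has four parts.

1. We show that the sorting is accurate and is w.h.p. determined by $\mathcal F$ (Lemma 1).
2. We deduce that the bins are narrow and mostly agree between the graphs (Lemma 2).
3. We bound the fluctuations of bilinear forms (Lemma 3).
4. We compute the conditional bias, mean and variance of $T$.

**Lemma 1 (Sorting).** *For each of the two graphs there is an $\mathcal F$-measurable injection $\tilde\sigma:\mathcal T\to[n]$ such that, w.h.p., $\sigma=\tilde\sigma$ on $\mathcal T$ and the errors $\delta_t=|U_{\tilde\sigma(t)}-U_{(t)}|$ satisfy*
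$$\max_{t\in\mathcal T}\delta_t\le C\varepsilon_n,\qquad\sum_{t\in\mathcal T}\delta_t^3\le Cn^{-1/2}. \tag{5}$$
*The constant $C$ does not depend on $H$.*

**Proof of Lemma 1.** We treat $A$ and write $w=w_1$. The proof for $B$ is identical.

*Step 1: the first sort.* Given $U_i$, the degree of $i$ is binomial with parameters $n-1$ and $g(U_i)$. So w.h.p. all degrees equal $ng(U_i)+\mathcal O(n\varepsilon_n)$. By Assumption 2, for a suitable $C$ and any $[u,u+C\varepsilon_n]\subset J$, every vertex with position at most $u$ has smaller degree than every vertex with position at least $u+C\varepsilon_n$. For regular $U$, it follows that whenever $|u-u_0|\le4.5\gamma$, the degree ranks satisfy
$$U_i\ge u\ \Rightarrow\ \mathrm{rank}(i)\ge nu-Cn\varepsilon_n,\qquad U_i\le u\ \Rightarrow\ \mathrm{rank}(i)\le nu+Cn\varepsilon_n. \tag{6}$$

Let $R^*$ be the set of vertices whose latent rank lies in $\mathcal W$. We apply (6) at $u_0\pm3\gamma$, at $u_0\pm4.5\gamma$ and at $u_0\pm4\gamma\pm2C\varepsilon_n$. This gives, respectively:

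- (i) Every vertex ranked below the window has $U_i<u_0-3\gamma$, and every vertex ranked above it has $U_i>u_0+3\gamma$. In particular, $\Lambda\subset R$.
- (ii) Every $i\in R$ has $U_i\in J$.
- (iii) $|R\triangle R^*|\le Cn\varepsilon_n$.

*Step 2: measurability.* Let $n_-$ and $n_+$ be the numbers of ranks below and above $\mathcal W$. Among the vertices outside $\Lambda$, select the $n_-$ lowest and the $n_+$ highest in the degree order. Let $\tilde R$ consist of all unselected vertices of $[n]$, and let $\tilde\sigma$ sort $\tilde R$ by the number of neighbours outside $\tilde R$. If fewer than $n_-+n_+$ vertices lie outside $\Lambda$, set $\tilde\sigma(t)=t$ instead.

This construction inspects only pairs with an endpoint outside $\Lambda$, so $\tilde\sigma$ is $\mathcal F$-measurable. By (i), w.h.p. $\tilde R=R$, and then $\tilde\sigma=\sigma$.

*Step 3: noise in the second sort.* For $i\in R$, put
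$$y_i=\sum_{j\notin R}A_{ij},\qquad x_i=\sum_{j\notin R}w(U_i,U_j).$$
Let $Z=A-\mathbb E[A\mid U]$. Then $y-x$ is the restriction to $R$ of $z+z'$, where
$$z=Z\mathbf 1_{[n]\setminus R^*},\qquad z'=Z(\mathbf 1_{R^*}-\mathbf 1_R).$$

The set $R^*$ depends only on $U$, so Hoeffding's inequality gives $\|z\|_\infty\le Cn\varepsilon_n$ w.h.p. Given $U$, the variables $z_i$ with $i\in R^*$ are independent and satisfy $\mathbb E z_i^6\le Cn^3$. Thus $\sum_{i\in R^*}|z_i|^3$ has mean $\mathcal O(n^{5/2})$ and variance $\mathcal O(n^4)$, and is $\mathcal O(n^{5/2})$ w.h.p. By (iii), the vertices of $R\setminus R^*$ add at most $C(n\varepsilon_n)^4=o(n^{5/2})$ to this sum.

For $z'$, property (iii) gives $\|z'\|_\infty\le Cn\varepsilon_n$. Together with $\|Z\|_{op}\le C\sqrt n$, it also gives $\|z'\|_2^2\le Cn^2\varepsilon_n$. Hence $\|z'\|_3^3\le Cn^2\log n$. Altogether, w.h.p.,
$$\|y-x\|_\infty\le Cn\varepsilon_n,\qquad\|y-x\|_3^3\le Cn^{5/2}. \tag{7}$$

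*Step 4: signal in the second sort.* Fix $i,i'$ and condition on values $U_i<U_{i'}$ in $J$. All the terms $w(U_{i'},U_j)-w(U_i,U_j)$ are at most $L(U_{i'}-U_i)$ in absolute value. For $j\ne i,i'$ they are independent, with mean at least $\lambda(U_{i'}-U_i)$. By Hoeffding's inequality, their sum over $j\in[n]$ is at least $\frac34\lambda n(U_{i'}-U_i)$ with probability $1-e^{-cn}$. So this holds w.h.p. for all such pairs.

Deleting the $|R|\le10\gamma n$ terms with $j\in R$ loses at most $\frac14\lambda n(U_{i'}-U_i)$, because $\gamma\le\lambda/(40L)$. By (ii),
$$x_{i'}-x_i\ge\tfrac12\lambda n\,(U_{i'}-U_i)\qquad\text{for all }i,i'\in R\text{ with }U_i<U_{i'}. \tag{8}$$

*Step 5: conclusion.* Let $(\tau(t))_{t\in\mathcal W}$ list $R$ by increasing latent position. By (8), $x\circ\tau$ is the increasing rearrangement of $x$. By definition, $y\circ\sigma$ is that of $y$. Sorting two vectors does not increase their $\ell_r$ distance. Hence, for $r\in\{3,\infty\}$,
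$$\tfrac12\lambda n\,\|U\circ\sigma-U\circ\tau\|_r\le\|x\circ\sigma-x\circ\tau\|_r\le\|x\circ\sigma-y\circ\sigma\|_r+\|y\circ\sigma-x\circ\tau\|_r\le2\|y-x\|_r .$$

For $t\in\mathcal T$, regularity places the vertex of latent rank $t$ in $\Lambda$. By (i), exactly $n_-$ vertices outside $R$ have a smaller position, so this vertex is $\tau(t)$. Now (5) follows from (7). $\square$

Let $\mathcal G\in\mathcal F$ be the event that $U$ is regular and (5) holds for both graphs. It holds w.h.p., and on it $\tilde\sigma(\mathcal T)\subset\Lambda$ for both graphs. **From now on, all bins, probes and statistics are computed from $\tilde\sigma$, which we rename $\sigma$.** This changes them only on an event of probability $o(1)$.

Call a vertex *concordant* if it lies in a bin with the same index in both graphs. Let $\mathcal S$ be the set of positions $t$ that make up the odd-numbered bins.

**Lemma 2 (Bins).** *If $H$ is a sufficiently large constant, then on $\mathcal G$:*

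*(a) at least $(1-\kappa/8)m$ vertices are concordant;*

*(b) in each graph, the gaps $\Delta_t=|U_{\sigma(t)}-U_{\sigma(t+h)}|$ satisfy $\sum_{t\in\mathcal S}\Delta_t^3\le Cn^{-1/2}$.*

**Proof of Lemma 2.** Let $I_s^*$ be the set of vertices with latent rank in $(t_0+(s-1)h,\,t_0+sh]$. Call a position $t$ in this range *misplaced* if $\sigma(t)\notin I_s^*$.

Fix a constant $\omega\ge1$. By (5), at most $Cn/\omega^3$ positions have $\delta_t>\omega/\sqrt n$. For any other position $t$, regularity shows that the latent rank of $\sigma(t)$ is within $2\omega\sqrt n$ of $t$. Such a position can be misplaced only if it is within $2\omega\sqrt n$ of an end of its bin. So the number of misplaced positions in one graph is at most
$$Cn/\omega^3+2K\cdot5\omega\sqrt n\le Cn/\omega^3+5\omega m/H,$$
where $C$ does not depend on $H$. Since $m\ge\gamma n/2$ for large $n$, we can choose first $\omega$ and then $H$ to make this at most $\kappa m/16$. All but $\kappa m/8$ of the $m$ vertices of $\bigcup_sI_s^*$ are then binned correctly in both graphs, which proves (a).

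For (b), regularity gives $U_{(t+h)}-U_{(t)}\le C/\sqrt n$. Hence $\Delta_t\le\delta_t+\delta_{t+h}+C/\sqrt n$, and (5) completes the proof. $\square$

**Lemma 3 (Bilinear forms).** *Let $(a_e,b_e)$ be independent pairs of centred Bernoulli variables, and let $M$ be a fixed matrix. Then $\mathrm{Var}(a^\top Mb)\le2\|M\|_F^2$. Moreover, with probability $1-\mathcal O(n^{-4})$,*
$$|a^\top Mb-\mathbb E\,a^\top Mb|\le C\big(\|M\|_F\sqrt{\log n}+\|M\|_{op}\log n\big).$$

**Proof of Lemma 3.** The centred form equals
$$\sum_eM_{ee}(a_eb_e-\mathbb E\,a_eb_e)+\sum_{e<f}(M_{ef}a_eb_f+M_{fe}a_fb_e).$$
Each summand vanishes when averaged over any one of the pairs that it involves. The summands are therefore uncorrelated, which gives the variance bound.

Since $a_e$ takes two values, $\mathbb E[b_e\mid a_e]=\beta_ea_e$ with $|\beta_e|\le1$. Write $b=\beta a+b'$, where $\beta$ is diagonal. The term $a^\top M\beta a$ has the same mean as $a^\top Mb$ and is controlled by (4). Applying (4) to $MM^\top$ gives
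$$\|M^\top a\|_2\le C\big(\|M\|_F+\|M\|_{op}\sqrt{\log n}\big).$$
Given $a$, the entries of $b'$ are independent, centred and in $[-1,1]$. Hoeffding's inequality therefore bounds $|a^\top Mb'|$ by $C\sqrt{\log n}\,\|M^\top a\|_2$ with the required probability. $\square$

**Proof of Proposition 1.** Condition on $\mathcal F$ and assume $\mathcal G$. Regard $A,B,p,q$ as vectors indexed by the pairs $e\subset\Lambda$, and put $a=A-p$ and $b=B-q$. By (1), $X(G_1)=\Phi A$ and $X(G_2)=\Psi B$ for $\mathcal F$-measurable matrices $\Phi,\Psi$.

In each of these matrices the rows have disjoint supports, and every row has $4h^2$ non-zero entries, all equal to $\pm1$. Both matrices therefore have operator norm $2h$ and squared Frobenius norm
$$N=4h^2\binom K2\in[m^2/3,\;m^2/2].$$
With $\mu=\Phi p$, $\nu=\Psi q$ and $M=\Phi^\top\Psi$,
$$n^2T=\langle\mu,\nu\rangle+\langle\Psi^\top\mu,b\rangle+\langle\Phi^\top\nu,a\rangle+a^\top Mb. \tag{9}$$

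*Bias.* Pair each position $t\in\mathcal S$ with $t+h$. Then $\mu_{kl}$ is a sum of $h^2$ mixed differences of $w_1$, one for each position $t$ of bin $2k-1$ and $t'$ of bin $2l-1$. The Cauchy–Schwarz inequality, Assumption 3 and Lemma 2(b) give
$$\|\mu\|_2^2\le h^2L^2\sum_{t,t'\in\mathcal S}(\Delta_t+\Delta_{t'})^3\le8h^2L^2n\sum_{t\in\mathcal S}\Delta_t^3\le Cn^{3/2}.$$
The same bound holds for $\nu$. So the first term of (9) is $\mathcal O(n^{3/2})$. The next two terms are centred, with variance at most $Ch^2n^{3/2}=\mathcal O(n^{5/2})$.

*Mean.* The last term of (9) has mean $n^2\rho\theta$, where $\theta=n^{-2}\sum_eM_{ee}v_e$. Every $M_{ee}$ lies in $\{0,\pm1\}$, and it vanishes unless $e$ indexes one of the $N$ non-zero columns of $\Phi$. For such an $e$, we have $M_{ee}=1$ if both endpoints are concordant. By Lemma 2(a), this fails for at most $\kappa m^2/8$ of these pairs. Since $\kappa\le1/2$,
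$$n^2\theta\ge\frac\kappa2\left(\frac{m^2}3-\frac{\kappa m^2}8\right)-\frac14\cdot\frac{\kappa m^2}8\ge\frac{\kappa m^2}{10}.$$
Thus $\kappa\gamma^2/40\le\theta\le1$.

*Variance.* By Lemma 3, $\mathrm{Var}(a^\top Mb)\le2\|\Phi\|_{op}^2\|\Psi\|_F^2\le Cn^3$.

Combining these bounds gives $\mathbb E[(T-\rho\theta)^2\mid\mathcal F]\le C/n$ on $\mathcal G$. Set $\theta=1$ outside $\mathcal G$ and apply Markov's inequality. $\square$

### A.2 The Lower Bound

In this subsection, constants may also depend on $D$, and we write $\rho=\rho_n$. Let $\widehat A$ be a copy of $A$ relabelled by an independent uniform permutation. The pair $(A,B)$ is jointly exchangeable. Hence, under either hypothesis, $\widehat A$ together with an independent uniform relabelling of $B$ has the law of $(G_1,G_2)$. It therefore suffices to prove the bound for tests that observe $(U,\widehat A,B)$.

We fix a regular $U$ and condition on it throughout. Write $B_{-e}=(B_f)_{f\ne e}$. The proof has two parts.

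1. We show that $A_e$ can hardly be predicted from $\widehat A$ and $B_{-e}$ (Lemma 4).
2. We sum over $e$ using the chain rule for mutual information.

**Lemma 4 (Local swaps).** *If $n\rho^2\le D$, then under $H_a$ every pair $e$ satisfies*
$$\mathbb E\Big[\big(\mathbb E[A_e-p_e\mid\widehat A,B_{-e}]\big)^2\Big]\le C/n .$$

**Proof of Lemma 4.** Let $e=\{i,j\}$, and condition on any value of $B_{-e}$. The entries $A_f$ remain independent. Their means $\bar p_f$ satisfy $|\bar p_f-p_f|\le C\rho\le C/\sqrt n$, and so lie in $[\kappa/2,1-\kappa/2]$. Denote this product law by $\mathbb Q$.

*Step 1: a more informative observation.* By regularity, there are disjoint sets $S_i,S_j\subset[n]\setminus\{i,j\}$ of size $\lceil\sqrt n\rceil$ whose latent positions are within $10/\sqrt n$ of $U_i$ and $U_j$, respectively. For $\alpha=(i',j')\in S_i\times S_j$, let $\tau_\alpha$ exchange $i$ with $i'$ and $j$ with $j'$, and put $e_\alpha=\{i',j'\}$. The pairs $e_\alpha$ are distinct, and their number is of order $n$.

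Draw $\alpha$ uniformly and independently of $A$, and set $A'_f=A_{\tau_\alpha(f)}$. A uniform relabelling of $A'$ has the same joint law with $A$ as $\widehat A$ does. By Jensen's inequality, it suffices to bound $\mathbb E[(\mathbb E[A_e-p_e\mid A'])^2]$.

*Step 2: the posterior mean.* Given $\alpha$, the density of $A'$ with respect to $\mathbb Q$ is
$$\ell_\alpha(y)=\prod_f\big(1+d_{\alpha,f}(y_f-\bar p_f)\big),\qquad d_{\alpha,f}=\frac{\bar p_{\tau_\alpha(f)}-\bar p_f}{\bar p_f(1-\bar p_f)}.$$
Assumption 1 gives $|d_{\alpha,f}|\le C/\sqrt n$. For each $\alpha$, at most $4n$ of these coefficients are non-zero.

Since $A_e=A'_{e_\alpha}$, Bayes' rule gives $\mathbb E[A_e-p_e\mid A'=y]=\Gamma_1(y)/\Gamma_0(y)$, where
$$\Gamma_0(y)=\operatorname{avg}_\alpha\ell_\alpha(y),\qquad\Gamma_1(y)=\operatorname{avg}_\alpha\ell_\alpha(y)\,(y_{e_\alpha}-p_e).$$
The density of $A'$ is $\Gamma_0$, so the quantity to be bounded is
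$$\mathbb E_{\mathbb Q}[\Gamma_1^2/\Gamma_0]\le\big(\mathbb E_{\mathbb Q}\Gamma_1^4\big)^{1/2}\big(\mathbb E_{\mathbb Q}\Gamma_0^{-2}\big)^{1/2}. \tag{10}$$

*Step 3: the denominator.* We have $(1+x)^{-2}=1-2x+\mathcal O(x^2)$ for small $x$, and $y_f-\bar p_f$ is centred under $\mathbb Q$. By convexity and independence,
$$\mathbb E_{\mathbb Q}\Gamma_0^{-2}\le\operatorname{avg}_\alpha\mathbb E_{\mathbb Q}\ell_\alpha^{-2}\le(1+C/n)^{4n}=\mathcal O(1).$$

*Step 4: the numerator.* By independence, $\mathbb E_{\mathbb Q}\Gamma_1^4$ is the average over $(\alpha_1,\dots,\alpha_4)$ of
$$\prod_f\mathbb E_{\mathbb Q}\Big[(y_f-p_e)^{k_f}\prod_{l=1}^4\big(1+d_{\alpha_l,f}(y_f-\bar p_f)\big)\Big],\qquad k_f=\#\{l:e_{\alpha_l}=f\}.$$
There are three kinds of factors.

- A factor with $k_f=0$ equals $1+\mathcal O(1/n)$, because the terms linear in $d$ have mean zero. All but $16n$ of these factors equal $1$, so their product is $\mathcal O(1)$.
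- A factor with $k_f=1$ equals $\bar p_f-p_e+\mathcal O(n^{-1/2})$. This is $\mathcal O(n^{-1/2})$, because $f$ joins $S_i$ to $S_j$.
- There are at most two factors with $k_f\ge2$, and each is $\mathcal O(1)$.

Suppose that exactly $k$ values occur just once in the tuple. The whole product is then $\mathcal O(n^{-k/2})$. Such a tuple has at most $k+(4-k)/2$ distinct values, so there are $\mathcal O(n^{2+k/2})$ of them. The total number of tuples is at least $n^4$. Summing over $k\le4$ gives $\mathbb E_{\mathbb Q}\Gamma_1^4\le Cn^{-2}$.

Hence (10) is at most $C/n$, uniformly in $B_{-e}$. $\square$

**Proof of Theorem 2.** Given $U$, the marginal laws of $\widehat A$ and $B$ do not depend on $\rho$, and the two are independent under $H_0$. The Kullback–Leibler divergence of the alternative from the null is therefore the mutual information $I(\widehat A;B)$ under $H_a$. For any ordering of the pairs, the chain rule gives
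$$I(\widehat A;B)=\sum_eI(B_e;\widehat A\mid B_{<e})\le\sum_eI(B_e;\widehat A,B_{-e}).$$

Since $\mathbb E[B_e-q_e\mid A,\widehat A,B_{-e}]=\rho v_e(A_e-p_e)/(p_e(1-p_e))$, we have
$$\mathbb E[B_e-q_e\mid\widehat A,B_{-e}]=\frac{\rho v_e}{p_e(1-p_e)}\,\mathbb E[A_e-p_e\mid\widehat A,B_{-e}].$$
The divergence of $\mathit{Bernoulli}(q')$ from $\mathit{Bernoulli}(q)$ is at most $(q'-q)^2/(q(1-q))$. By Lemma 4,
$$I(B_e;\widehat A,B_{-e})\le\frac{\rho^2}{p_e(1-p_e)}\cdot\frac Cn .$$
Summing over the pairs gives $I(\widehat A;B)\le C_Dn\rho^2$.

By the Pinsker and Bretagnolle–Huber inequalities (Tsybakov, 2009, Section 2.4), a test between two laws at divergence $I$ has errors summing to at least $\max\{1-\sqrt{I/2},\frac12e^{-I}\}$. Finally, we average over $U$, which has the same law under both hypotheses and is regular w.h.p. $\square$

### A.3 Graph Matching

**Proof of Theorem 3.** We use the conventions of Appendix A.1, so the correct matching is the identity. Lemmas 1–3 do not use Assumption 3 and remain valid.

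Let $P_1,P_2$ be the two sets of probes, and let $P^*$ be the set of vertices with latent rank in $(t_0+m,t_0+2m]$. On $\mathcal G$, the latent rank of $\sigma(t)$ is $t+\mathcal O(n\varepsilon_n)$ in both graphs. Therefore
$$|(P_1\cap P_2)\triangle P^*|\le Cn\varepsilon_n. \tag{11}$$

*Stage 1.* Condition on $\mathcal F$, assume $\mathcal G$, and fix $i\in P_1$ and $i'\in P_2$. Their signatures are $\Phi_iA$ and $\Psi_{i'}B$, for $\mathcal F$-measurable matrices whose columns are indexed by the pairs in $\Lambda$. Each matrix has $K$ rows with disjoint supports, and each row has $2h$ non-zero entries, all equal to $\pm1$.

Expand the inner product as in (9), with $\mu=\Phi_ip$, $\nu=\Psi_{i'}q$ and $M=\Phi_i^\top\Psi_{i'}$. Assumption 1, Hölder's inequality and Lemma 2(b) give
$$\|\mu\|_2^2\le L^2h\sum_{t\in\mathcal S}\Delta_t^2\le L^2h\,n^{1/3}\Big(\sum_{t\in\mathcal S}\Delta_t^3\Big)^{2/3}\le C\sqrt n,$$
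and likewise for $\nu$. So $\langle\mu,\nu\rangle=\mathcal O(\sqrt n)$. By Hoeffding's inequality, the two linear terms are $\mathcal O(\sqrt{n\log n})$ with probability $1-\mathcal O(n^{-4})$.

We also have $\|M\|_{op}\le2h$ and $\|M\|_F^2\le2hm$. Lemma 3 and a union bound show that, w.h.p., every inner product equals
$$\rho\sum_eM_{ee}v_e+\mathcal O\big(n^{3/4}\sqrt{\log n}\big).$$

If $i\ne i'$, only $e=\{i,i'\}$ can have $M_{ee}\ne0$, so the sum is $\mathcal O(1)$. If $i=i'$, then $M_{ee}=1$ for every $e=\{i,j\}$ with $j$ concordant. At most $\kappa m/8$ other diagonal entries are non-zero, and they equal $\pm1$. The sum is then at least
$$\tfrac\kappa2(1-\kappa/8)m-\kappa m/32\ge\kappa m/4 .$$
Choose first $C_1$ and then $C_2$ sufficiently large. Then w.h.p. the seeds are exactly the pairs $(j,j)$ with $j\in P_1\cap P_2$.

*Stage 2.* The slope bound now holds on all of $[0,1]$, so (6) holds for every $u$. Thus w.h.p. every vertex $i$ has degree rank $nU_i+\mathcal O(n\varepsilon_n)$ in both graphs. It follows that $i$ is among its own candidates, and that each candidate $i'$ satisfies $|U_i-U_{i'}|\le C\log n/\sqrt n$.

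By (11), the score of $(i,i')$ is $\sum_{j\in P^*}A_{ij}B_{i'j}+\mathcal O(n\varepsilon_n)$. The set $P^*$ depends only on $U$, and given $U$ the summands with $j\notin\{i,i'\}$ are independent. By Hoeffding's inequality and a union bound, w.h.p. every score equals
$$\sum_{j\in P^*}w_1(U_i,U_j)\,w_2(U_{i'},U_j)+\rho\,\mathbb I\{i=i'\}\sum_{j\in P^*\setminus\{i\}}v_{ij}+\mathcal O(n\varepsilon_n).$$
By Assumption 1, the first sum varies by $\mathcal O(\sqrt n\log n)$ over the candidates of $i$. The second term gives the true candidate an advantage of at least $\rho\kappa(m-1)/2\ge cn^{3/4}$. Hence every vertex is matched correctly.

Stage 1 costs $\mathcal O(n^2K)$ operations. Stage 2 examines $\mathcal O(n^{3/2}\log n)$ pairs, each against at most $n$ seeds. This gives the stated running time. $\square$
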